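# Convergence Times for Multi-objective Simulation Optimization on Integer Lattices: Matching Bounds for Separated Objectives and Sub-Gaussian Noise in Three or More Dimensions

Claude

*Autonomous unpublished manuscript*

We study how much simulation is needed to solve a multi-objective simulation optimization (MOSO) problem on the lattice $\mathbb Z^q$ to local optimality. Cooper, Hunter, and Nagaraj proved that their algorithms reach a local efficient set almost surely when the values of each objective are separated by some $\kappa>0$. Their theorem does not bound the time required. We give an almost surely convergent algorithm, R-CRANE, together with such a bound. Suppose that the objectives are $\kappa$-separated and the noise is $\sigma$-sub-Gaussian, with $\sigma\ge\kappa$. Suppose also that the $s$ points not dominated by the initial point lie in a known set of $N$ lattice points, and that at most $w$ of them are mutually non-dominated. Then the expected number of oracle calls after which every reported set is a local efficient set is
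$$O\big(\min\{s,\sqrt{Nw}\}+w(\sigma/\kappa)^2\log(2w)\big).$$
Thus the costs of search and of noise add rather than multiply. The algorithm does not know $s$, $w$, $\sigma$, or $\kappa$. For any fixed number of objectives $d\ge2$, the bound is minimax optimal up to a constant when $q\ge3$, and up to a squared logarithm in its first term when $q=2$. We also bound the time to global convergence, and give weaker bounds that allow ties and noise with only bounded variance.

*Key words:* multi-objective simulation optimization, retrospective approximation, local search, minimax bounds

## 1. Introduction

A simulation model of a stochastic system often has integer inputs, such as staffing or stock levels, and several conflicting outputs. Choosing the inputs leads to
$$\text{Problem }M_d:\quad \text{minimize}_{x\in\mathcal X}\ \big\{g(x)=(\mathbb E[G_1(x,\xi)],\dots,\mathbb E[G_d(x,\xi)])\big\},$$
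where $d\ge2$ and $\mathcal X\subseteq\mathbb Z^q$. One *oracle call* at a lattice point $x$ either returns a replication $G(x,\xi)$ or reports that $x$ is infeasible. An initial point $x_0\in\mathcal X$ is given.

Cooper, Hunter, and Nagaraj (2020), henceforth CHN, designed the retrospective approximation (RA) algorithms R-PERLE and R-MinRLE for this problem. We write CHN-1 through CHN-6 for their assumptions. Their main result, Theorem 1, assumes finite level sets and regular noise (CHN-1 to CHN-3), and states that the iterates almost surely end up inside a local weakly efficient set. If the objective values are separated (CHN-5), the iterates eventually equal a local efficient set. If, further, all local solutions are global (CHN-6), they eventually equal the efficient set.

We make this guarantee quantitative, and we determine the best worst-case guarantee that any algorithm can offer.

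### 1.1. Challenges in Bounding the Time to Convergence

Three difficulties arise.

**C.1** Many points may lie between $x_0$ and a solution. Comparing two of them reliably can take order $(\sigma/\kappa)^2$ replications. Paying this price at every point visited multiplies the cost of search by the cost of noise.

**C.2** Even without noise, a local efficient set may require following many long descent paths to their ends.

**C.3** The noise level, the separation, and the size of the solution are unknown. Dividing the budget evenly among guesses loses logarithmic factors.

### 1.2. Existing Guarantees

The closest work is CHN, which builds on R-SPLINE (Wang et al. 2013). Its Theorem 3 gives an error probability $O(e^{-\gamma m_\nu})$, where $m_\nu$ is the sample size per point and $\gamma>0$ is unspecified. That result requires a finite feasible set, and it covers recovery of the whole solution only under CHN-5 and CHN-6. It does not count total oracle calls. MO-COMPASS (Li et al. 2015) also converges almost surely to a local efficient set, and R-MGSPLINE (Applegate and Hunter 2019) seeks a single local efficient point. We know of no published finite-time bound for reaching a local efficient set. Ondes and Hunter (2025) give finite-time bounds for a different task, global approximation with continuous objectives.

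In the bandit literature, Auer et al. (2016) and Kone et al. (2024) identify the global efficient set among $N$ alternatives. Their bounds depend on the individual gaps and need no uniform separation. However, their algorithms sample every alternative, and the parameter-free guarantees of Kone et al. lose a factor $\log N$ in the error exponent. Nguyen et al. (2020) analyze noisy single-objective search on graphs under convexity conditions.

For one objective without noise, Aldous (1983) showed that random sampling followed by descent finds a local minimum of a bounded-degree graph on $N$ points in $O(\sqrt N)$ queries. Aaronson (2006), Zhang (2009), and Sun and Yao (2009) proved lower bounds on grids. Zhang's bound is tight on cubes of dimension at least four.

### 1.3. Overview of Contributions and Solution Approach

We propose R-CRANE (Retrospective Crawl and RANk Elimination) and prove three results.

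1. With finite level sets and uniformly consistent sample means, R-CRANE satisfies all four conclusions of CHN's Theorem 1, and the last no longer needs CHN-6 (Theorem 1). This part is simple, because the algorithm eventually samples everywhere.
2. Our main result, Theorem 2, bounds the total number of oracle calls until local and until global convergence. It assumes separated values, with boundedly many ties allowed, and a known finite search region. It includes the bound in the abstract for sub-Gaussian noise. Under bounded variance alone, a variant of the algorithm loses one logarithmic factor.
3. For problems without ties, Theorem 3 gives lower bounds for all algorithms. They match the sub-Gaussian bound on the expected local convergence time when $q\ge3$, and nearly match it when $q=2$.

The upper bounds concern the new algorithm. We claim no rate for R-PERLE itself, although its accelerator can be used inside R-CRANE.

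Each iteration seeds, crawls, and eliminates. Random seeding is Aldous's idea, which we apply to the chains of a partial order (C.2). The crawl is a form of Pareto local search (Paquete et al. 2004). It spends one replication per point (C.1), and orders the points by an empirical version of the gap of Auer et al. (2016). Elimination in budgeted rounds follows Karnin et al. (2013) and Kone et al. (2024), but our rule uses only differences of ranks (C.3). The outer loop and the division into accelerator and crawler come from CHN.

The search lower bound uses Aaronson's resampling of a hidden path and Zhang's clock coordinate. Our multiscale path is a variant of the unpredictable paths of Benjamini et al. (1998) and Häggström and Mossel (1998); see also Sun and Yao (2009). We link $w$ such paths in a cycle, so that no local efficient set can omit any of them. The noise lower bound is a Gaussian analogue of the $w\log w$ bounds for noisy bits of Feige et al. (1994).

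### 1.4. Organization

Sections 2 and 3 set up the problem and the sets that our algorithm targets. Sections 4–6 list the algorithms, and §7 states the results. The proofs are in the appendices.

### 1.5. Notation and Terminology

We write $x\prec y$ if $g_k(x)<g_k(y)$ for all $k$, and $x\preceq y$ if $g_k(x)\le g_k(y)$ for all $k$. These relations are *strict* and *weak* dominance. The point $x$ *dominates* $y$ if $x\preceq y$ and $g(x)\ne g(y)$.

The mean of $n$ independent replications of $G_k(x,\xi)$ is $\bar G_{k,n}(x)$. Dependence across points and objectives is arbitrary, so common random numbers are allowed.

Fix $a\in[1,\infty)$. The *neighbors* of a point are the lattice points within Euclidean distance $a$ of it. The letter $C$ denotes constants that depend only on $d$, $q$, and $a$.

## 2. Problem Context: Optimality and Convergence Times

### 2.1. Optimality Concepts

For $\mathcal Y\subseteq\mathcal X$, let $W(\mathcal Y)$ be the set of points of $\mathcal Y$ that no point of $\mathcal Y$ strictly dominates. The weakly efficient set is $\mathcal E^{\rm w}=W(\mathcal X)$. The efficient set $\mathcal E$ consists of the points that no feasible point dominates. The local notions are those of CHN.

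**Definition 1.** A nonempty set $\mathcal A\subseteq\mathcal X$ is a *local weakly efficient set* if

(a) no member is strictly dominated by one of its feasible neighbors,

(b) no member strictly dominates another, and

(c) every feasible point outside $\mathcal A$ that has a neighbor in $\mathcal A$ is weakly dominated by a member.

It is a *local efficient set* if (a)–(c) hold with dominance in place of strict and weak dominance.

The two notions coincide when every $g_k$ is injective.

**Definition 2.** A *front* of $\mathcal Y$ is a set $\mathcal A\subseteq W(\mathcal Y)$ such that every point of $\mathcal Y$ is weakly dominated by a member of $\mathcal A$.

A front $\mathcal A$ of $\mathcal X$ is a local weakly efficient set, and it satisfies
$$\mathcal A\subseteq\mathcal E^{\rm w},\qquad g(\mathcal E)\subseteq g(\mathcal A).\tag{1}$$

### 2.2. Problem Statement

Let $\hat{\mathcal A}(t)$ be the set that an algorithm reports after $t$ oracle calls. We seek an algorithm for which both of the following are small:
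$$T_{\rm loc}=\inf\{t:\hat{\mathcal A}(t')\text{ is a local weakly efficient set for all }t'\ge t\},$$
$$T_{\rm glob}=\inf\{t:\hat{\mathcal A}(t')\text{ is a front of }\mathcal X\text{ for all }t'\ge t\}.$$
Between these two times, the algorithm may move from one local solution to another.

## 3. Solution Context: Width and Residual Sets

Let $\mathcal S=\{x\in\mathcal X:x_0\not\prec x\}$ and $s=|\mathcal S|$. The *width* $w$ is the largest size of a subset of $\mathcal S$ in which no point strictly dominates another. Given a finite set of *seeds* $\mathcal Y_0\subseteq\mathcal X$ containing $x_0$, the *residual set* is
$$\mathcal V=\{x\in\mathcal X:\text{no seed strictly dominates }x\}.$$
The next lemma says how much exploration is enough.

**Lemma 1.** *Let $\mathcal Y$ be finite with $\mathcal Y_0\subseteq\mathcal Y\subseteq\mathcal X$, and let $\mathcal A$ be a front of $\mathcal Y$.*

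*(a) $W(\mathcal Y)\subseteq\mathcal V\subseteq\mathcal S$ and $|W(\mathcal Y)|\le w$.*

*(b) If $\mathcal Y$ contains all feasible neighbors of all points of $\mathcal V\cap\mathcal Y$, then $\mathcal A$ is a local weakly efficient set.*

*(c) If $\mathcal S\subseteq\mathcal Y$, then $W(\mathcal Y)=\mathcal E^{\rm w}$ and $\mathcal A$ is a front of $\mathcal X$.*

## 4. The Main Algorithm: R-CRANE

The user supplies $x_0$ and a finite search region $\mathcal D\subset\mathbb Z^q$ with $N\ge1$ points. The region may contain infeasible points.

**Algorithm 1: R-CRANE**

1. Enumerate $\mathbb Z^q$ as $y_1,y_2,\dots$, listing $\mathcal D$ first in uniformly random order and then the other points in a fixed order. Report $\hat{\mathcal A}_0=\{x_0\}$.
2. For $\nu=1,2,\dots$:
   - Set $b=2^\nu$ and $m=\min\{b,\,N+\lfloor b^{1/3}\rfloor\}$.
   - Let $\mathcal Y_0$ consist of $x_0$ and the feasible points among $y_1,\dots,y_m$. Optionally, add up to $m$ feasible points proposed by any accelerator that makes at most $b$ oracle calls.
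   - Set $\mathcal Y=\text{Crawl}(\mathcal Y_0,m)$.
   - Report $\hat{\mathcal A}_\nu=\text{RankElim}(\mathcal Y,b)$ until the next iteration ends.

Each invocation of Crawl or RankElim uses a new stream of replications, independent of everything before it. The optional seeds can include warm starts or the output of CHN's line searches. Our results hold for every such choice.

## 5. The Crawl Algorithm

When a point $x$ first enters the search, Crawl draws one replication $\hat G(x)$, which it never updates. The *score* of $x$ is
$$\pi(x)=\max_{y\in\mathcal Y_0}\min_k\big(\hat G_k(x)-\hat G_k(y)\big).$$

**Algorithm 2: Crawl$(\mathcal Y_0,m)$**

1. For $i=0,\dots,m-1$:
   - If every point of $\mathcal Y_i$ has been expanded, return $\mathcal Y_i$.
   - Otherwise, choose an unexpanded $z_i\in\mathcal Y_i$ of least score. *Expand* it by adding its feasible neighbors to $\mathcal Y_i$, which gives $\mathcal Y_{i+1}$.
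2. Return $\mathcal Y_{i^*}$, where $i^*$ maximizes $\pi(z_i)$.

Step 2 is needed because the last set may have been caught partway down a newly found descent. At step $i^*$, by contrast, the best waiting point looked as bad as it ever did. The same moment marks an outlet in invasion percolation (Wilkinson and Willemsen 1983).

## 6. The RankElim Algorithm

**Algorithm 3: RankElim$(\mathcal Y,b)$**

1. Set $\mathcal Z=\mathcal Y$.
2. For $i=\lfloor\log_2|\mathcal Y|\rfloor,\dots,1,0$:
   - Set $n=\max\{1,\lfloor b/((i+1)^2|\mathcal Z|)\rfloor\}$.
   - For each $k$, sort $\mathcal Z$ by increasing $\bar G_{k,n}$, breaking ties in a fixed way. Let $\mathrm{rk}_k(x)$ be the position of $x$.
   - Simultaneously remove every $x$ for which some $y\in\mathcal Z$ has $\mathrm{rk}_k(x)-\mathrm{rk}_k(y)\ge2^i$ for all $k$.
3. Return $\mathcal Z$.

Each round uses the first $n$ replications at each point, reusing those drawn in earlier rounds. Hence RankElim makes at most $|\mathcal Y|+b\sum_i(i+1)^{-2}\le|\mathcal Y|+2b$ calls. Since $|\mathcal Y|\le Cm$,
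$$\text{iterations }1,\dots,\nu\text{ of R-CRANE make at most }C2^\nu\text{ oracle calls.}\tag{2}$$

For heavy-tailed noise we define a *median version*, based on the median-of-means device (Nemirovski and Yudin 1983). In iteration $\nu$, each estimate in Crawl and RankElim is computed from each of $4\nu+1$ independent streams, and the coordinatewise median is used. The bound in (2) becomes $C\nu2^\nu$.

## 7. Asymptotic and Finite-Time Behavior

### 7.1. Preliminaries and Assumptions

Almost sure convergence needs two assumptions.

**Assumption 1.** For each $x\in\mathcal X$ and each $k$, there is $\alpha>0$ such that $\{x'\in\mathcal X:g_k(x')\le g_k(x)+\alpha\}$ is finite.

**Assumption 2.** For each $\eta>0$,
$$\sup_{x,k,n}\ n\,\mathbb P\Big\{\sup_{n'\ge n}|\bar G_{k,n'}(x)-g_k(x)|>\eta\Big\}<\infty.$$

Assumption 1 is CHN-1, and it makes $\mathcal S$ finite. Assumption 2 replaces CHN-2 and CHN-3. By Doob's inequality, it holds when the variances are uniformly bounded. It therefore holds under CHN-3 if $\mathcal X$ is finite, and under condition C2 of CHN's Lemma 2. By Chernoff's bound, it also holds under their condition C1. We do not claim that it follows from CHN-2 in its abstract form.

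The finite-time bounds use the following.

**Assumption 3.** There are $\kappa>0$ and an integer $\mu\ge1$ such that, for each $k$, distinct values of $g_k$ differ by at least $\kappa$, and each value is taken at no more than $\mu$ points.

**Assumption 4.** $\mathcal S\subseteq\mathcal D$.

**Assumption 5.** There is $\sigma\ge\kappa$ such that $\mathbb E\exp\{\theta(G_k(x,\xi)-g_k(x))\}\le\exp(\theta^2\sigma^2/2)$ for all $x$, $k$, and real $\theta$.

CHN-5 implies Assumption 3 with $\mu=1$. Every problem with finite $\mathcal X$ satisfies Assumption 3 for some $\kappa$ and $\mu$. Requiring $\sigma\ge\kappa$ excludes no problem, since $\sigma$ can be increased. We put
$$r=\sigma/\kappa,\qquad \zeta=\mu\log^2(2\mu)\,r^2,\qquad Q=\min\{s,\sqrt{Nw}\}.$$

### 7.2. Convergence of R-CRANE

**Theorem 1.** *Under Assumptions 1 and 2, R-CRANE has $T_{\rm glob}<\infty$ almost surely. Hence, almost surely, for all large $\nu$:*

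*(a) $\hat{\mathcal A}_\nu$ is a local weakly efficient set contained in $\mathcal E^{\rm w}$;*

*(b) if $g$ is injective, then $\mathcal E\subseteq\hat{\mathcal A}_\nu$;*

*(c) if every $g_k$ is injective, then $\hat{\mathcal A}_\nu=\mathcal E$.*

### 7.3. Sampling Efficiency

**Theorem 2.** *Let Assumptions 1, 3, and 4 hold, and let $\delta\in(0,1)$.*

*(a) Under Assumption 5, with probability at least $1-\delta$, R-CRANE satisfies*
$$T_{\rm loc}\le C\Big[\min\big\{s,\sqrt{N(w+\log(1/\delta))}\big\}+w\zeta\log\frac{2w\mu}{\delta}\Big].$$
*Moreover, $\mathbb E[T_{\rm loc}]\le C[Q+w\zeta\log(2w\mu)]$.*

*(b) Under Assumption 5, with probability at least $1-\delta$, R-CRANE satisfies*
$$T_{\rm glob}\le C\Big[N+|\mathcal E^{\rm w}|\,\zeta\log\frac{2|\mathcal E^{\rm w}|\mu}{\delta}\Big].$$

*(c) Suppose instead of Assumption 5 that all variances are at most $\sigma^2$, where $\sigma\ge\kappa$. Then the median version satisfies*
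$$\mathbb E[T_{\rm loc}]\le C(Q+w\zeta)\log\big(2(Q+w\zeta)\big).$$

Under CHN-5 we have $\mu=1$, and part (a) gives the bound in the abstract. Part (b) then yields
$$\mathbb P\{\hat{\mathcal A}(t)\ne\mathcal E\}\le2|\mathcal E|\exp\{-t/(C|\mathcal E|r^2)\}\qquad\text{for }t\ge CN.$$
Unlike CHN's Theorem 3(b)(ii), this rate is explicit, is measured in total oracle calls, and needs neither CHN-6 nor a finite $\mathcal X$.

### 7.4. Lower Bounds

Fix integers $2\le w\le s\le N$ and numbers $\sigma\ge\kappa>0$. In this subsection these are bounds on a class of problems, and $Q$ and $r$ are computed from them. Let $\mathfrak P$ be the class of problems in which

- $\mathcal X=\mathcal D$ is a rectangular box with at most $N$ points;
- $\mathcal S$ has at most $s$ points and width at most $w$;
- the values of each $g_k$ at distinct points differ by more than $\kappa$; and
- the errors are normal with variances in $[0,\sigma^2]$.

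Theorem 2 applies to every member of $\mathfrak P$, with $\mu=1$.

**Theorem 3.** *Let $q\ge2$, $d\ge2$, and $0<\delta\le1/100$. Put $Q'=Q$ if $q\ge3$, and $Q'=Q/\log^2(2Q/w)$ if $q=2$. There is an absolute constant $c>0$ such that the following hold for every randomized algorithm, even one that knows $\mathcal X$ and all the parameters.*

*(a) For some problem in $\mathfrak P$, $\ \mathbb P\{T_{\rm loc}>c[Q'+wr^2\log(w/\delta)]\}>\delta$.*

*(b) For some problem in $\mathfrak P$, $\ \mathbb P\{T_{\rm glob}>c[N+wr^2\log(w/\delta)]\}>\delta$.*

Taking $\delta=1/100$ and applying Theorem 2(a), we obtain, for fixed $q\ge3$, $d$, and $a$,
$$\inf_{\text{algorithms}}\ \sup_{\mathfrak P}\ \mathbb E[T_{\rm loc}]=\Theta\big(\min\{s,\sqrt{Nw}\}+w(\sigma/\kappa)^2\log w\big).$$
For $q\ge3$, the high-probability bounds on $T_{\rm loc}$ also match when $e^{-5w}\le\delta\le1/100$. Since $|\mathcal E|\le w$, the bounds on $T_{\rm glob}$ match over $\mathfrak P$ for all $q\ge2$ and $\delta\le1/100$.

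## 8. Concluding Remarks

For separated objectives, sub-Gaussian noise, a known search region, and $q\ge3$, a single algorithm attains the minimax order of both the local and the global expected convergence time. We have not closed the logarithmic gap for $q=2$, proved lower bounds for $q=1$, or shown that our bounds for ties and heavy tails are sharp. Our constants are not optimized, and we make no claim about numerical performance.

---

# Appendices

## A. Proof of Lemma 1

*Part (a).* The inclusions hold because $x_0\in\mathcal Y_0\subseteq\mathcal Y$. No point of $W(\mathcal Y)$ strictly dominates another, so $|W(\mathcal Y)|\le w$.

*Part (b).* Since $\mathcal A\subseteq\mathcal V\cap\mathcal Y$, all feasible neighbors of its members lie in $\mathcal Y$. Definition 2 now gives the three conditions of Definition 1.

*Part (c).* If $x\prec z$ and $z\in\mathcal S$, then $x\in\mathcal S$ by transitivity. Both $W(\mathcal Y)$ and $W(\mathcal X)$ lie in $\mathcal S$, so both equal $W(\mathcal S)$. Each point outside $\mathcal Y$ is strictly dominated by $x_0$, and hence by a member of $\mathcal A$. $\square$

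## B. Proof of Theorem 1

Let $\mathcal F=W(\mathcal Y)$. Call a round of RankElim *faithful* if, whenever $z\in\mathcal F\cap\mathcal Z$, $x\in\mathcal Z$, and $g_k(x)\ne g_k(z)$, the ranking $\mathrm{rk}_k$ orders $x$ and $z$ as $g_k$ does.

**Lemma 2.** *Suppose that $\mathcal F\subseteq\mathcal Z$ at the start of some round, and that this round and all later rounds are faithful. Then RankElim returns a front of $\mathcal Y$.*

*Proof.* Let $\mathcal F^*\subseteq\mathcal F$ consist of the points that are not dominated within $\mathcal Y$. We show that a faithful round preserves the property $g(\mathcal F^*)\subseteq g(\mathcal Z)$.

Being ahead by at least $2^i$ places in every ranking is a strict partial order on the finite set $\mathcal Z$. So if $z\in\mathcal F^*$ is removed, some survivor $y$ is ahead of it in every ranking. Faithfulness gives $y\preceq z$, and therefore $g(y)=g(z)$. The property is preserved.

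Every point of $\mathcal Y$ is weakly dominated by a point of $\mathcal F^*$, and hence by a returned point. Now consider the last round, in which $2^i=1$. A point $x\in\mathcal Z\setminus\mathcal F$ is strictly dominated by some $z\in\mathcal F^*\cap\mathcal Z$. This $z$ is ahead of $x$ in every ranking, so $x$ is removed. $\square$

*Proof of Theorem 1.* Apply Assumption 1 at each point of the finite set $\mathcal S$. This gives $\eta>0$ such that every nonzero difference $|g_k(x)-g_k(z)|$ with $x\in\mathcal X$ and $z\in\mathcal S$ exceeds $2\eta$.

For all large $\nu$, the seeds contain $\mathcal S$. Also $|\mathcal Y|=O(b^{1/3})$, so for large $\nu$ every round of RankElim has $n\ge b^{1/2}$.

Condition on $\mathcal Y$. By Assumption 2, the probability that some estimate used by RankElim errs by more than $\eta$ is $O(b^{1/3}b^{-1/2})=O(2^{-\nu/6})$. By the Borel–Cantelli lemma, almost surely all rounds of all late iterations are faithful. Lemmas 2 and 1(c) then show that $\hat{\mathcal A}_\nu$ is a front of $\mathcal X$.

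Parts (a)–(c) follow from (1), together with the fact that $\mathcal E^{\rm w}=\mathcal E$ when every $g_k$ is injective. $\square$

## C. Proof of Theorem 2

Assumptions 1, 3, and 4 hold throughout this appendix. We put $\ell=\log_2(18\mu)>4$.

### C.1. An Error Envelope

Only points whose values are near those of a front need accurate estimates. For a finite nonempty $\mathcal F\subseteq\mathcal X$, let
$$\rho_{\mathcal F}(x)=\min_{z\in\mathcal F}\min_k|g_k(x)-g_k(z)|.$$
For real $v,n>0$, let $\mathcal H(\mathcal F,v,n)$ be the event that
$$|\bar G_{k,n'}(x)-g_k(x)|\le v\kappa+\tfrac12\rho_{\mathcal F}(x)\quad\text{for all }x\in\mathcal X,\text{ all }k,\text{ and all integers }n'\ge n.$$
Here a stream assigns replications to all feasible points, whether or not they are drawn.

**Lemma 3.** *Let $\psi=nv^2/(2r^2)$.*

*(a) Under Assumption 5, if $\psi\ge1$, then $\mathbb P\{\mathcal H(\mathcal F,v,n)^c\}\le4d^2|\mathcal F|\mu(1+v)e^{-\psi}$.*

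*(b) Suppose that the variances are at most $\sigma^2$, and that each sample mean is replaced by the median of an odd number $K\ge3$ of independent copies. If $\psi\ge8$, then the same bound holds with $2^{-K}$ in place of $e^{-\psi}$.*

*Proof.* Let $p(u)$ be the supremum, over $x$ and $k$, of the probability that the error exceeds $u$ at some $n'\ge n$. This function is nonincreasing.

On either side of $g_k(z)$, the $h$th distinct value of $g_k$ is at distance at least $h\kappa$, and it is taken at no more than $\mu$ points. Take a union bound over the estimated objective, the pair $(z,k)$ attaining $\rho_{\mathcal F}(x)$, and the point $x$. This gives
$$\mathbb P\{\mathcal H(\mathcal F,v,n)^c\}\le2d^2|\mathcal F|\mu\sum_{h\ge0}p\big((v+h/2)\kappa\big).\tag{3}$$

(a) Let $S_{n'}$ be the sum of the first $n'$ errors at one point and objective. Then $\exp\{uS_{n'}/\sigma^2-n'u^2/(2\sigma^2)\}$ is a nonnegative supermartingale starting at one. By Ville's inequality, it ever exceeds a level $y$ with probability at most $1/y$. Treating both signs gives $p(u)\le2e^{-nu^2/(2\sigma^2)}$. Since $(v+h/2)^2\ge v^2+vh$, the sum in (3) is at most
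$$2e^{-\psi}\sum_{h\ge0}e^{-\psi h/v}\le2e^{-\psi}(1+v/\psi)\le 2e^{-\psi}(1+v).$$

(b) Sample means form a reverse martingale. By Doob's inequality, one copy errs by more than $u$ at some $n'\ge n$ with probability at most $\sigma^2/(nu^2)$. For the median to do so, at least $K/2$ copies must. Hence $p(u)\le(4\sigma^2/(nu^2))^{K/2}$, and
$$p\big((v+h/2)\kappa\big)\le(2/\psi)^{K/2}\Big(1+\frac h{2v}\Big)^{-K}\le2^{-K}\Big(1+\frac h{2v}\Big)^{-2}.$$
The sum in (3) is therefore at most $2^{-K}(1+2v)$. $\square$

### C.2. Seeding

Put $\varepsilon(b)=0$ if $b\ge2s$, and $\varepsilon(b)=\exp\{w-b^2/(4N)\}$ otherwise.

**Lemma 4.** *In an iteration with $b<N$, we have $\mathbb P\{|\mathcal V|>b/2\}\le\varepsilon(b)$.*

*Proof.* The case $b\ge2s$ follows from $\mathcal V\subseteq\mathcal S$. In general $m=b$, so $\mathcal R=\{y_1,\dots,y_b\}$ is a uniformly random $b$-subset of $\mathcal D$.

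By Dilworth's (1950) theorem, a finite partial order of width $w$ is a disjoint union of $w$ chains. Apply this to $(\mathcal S,\prec)$. Inspect each chain from its best point upward, and leave the chain at its first member of $\mathcal R$. This process inspects all of $\mathcal V$ and meets at most $w$ members of $\mathcal R$. Afterward, inspect the rest of $\mathcal D$ in a fixed order.

Let $Z$ count the members of $\mathcal R$ among the first $b/2$ inspected points. If $|\mathcal V|>b/2$, then $Z\le w$. Each choice of point depends only on earlier answers, so $Z$ is hypergeometric.

The expectation of a convex function of a sample sum is no larger without replacement than with replacement (Hoeffding 1963, Theorem 4). Hence
$$\mathbb P\{Z\le w\}\le2^w\,\mathbb E[2^{-Z}]\le2^w\Big(1-\frac b{2N}\Big)^{b/2}\le e^{w-b^2/(4N)}.\qquad\square$$

### C.3. Crawling

**Lemma 5.** *Suppose that $m=b$ and $|\mathcal V|\le b/2$. Put $\mathcal F_0=W(\mathcal Y_0)$ and $v_{\rm c}=b/(32dw\mu)$. If Crawl's stream satisfies $\mathcal H(\mathcal F_0,v_{\rm c},1)$, then the returned set satisfies the hypothesis of Lemma 1(b).*

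*Proof.* Put $u=v_{\rm c}\kappa$, and define the true score
$$f(x)=\max_{y\in\mathcal Y_0}\min_k\big(g_k(x)-g_k(y)\big).$$
Then $\mathcal V=\{f\le0\}$. A maximizing $y$ lies in $\mathcal F_0$, since a seed that strictly dominated it would give a larger value. Thus
$$f(x)=g_k(x)-g_k(y)\quad\text{for some }y\in\mathcal F_0\text{ and some }k.\tag{4}$$
In particular, $\rho_{\mathcal F_0}\le|f|$. So the errors at $x$ are at most $u+|f(x)|/2$, and the errors on $\mathcal F_0$ are at most $u$. Using the maximizing $y$ in the definition of $\pi$ gives
$$\pi(x)\ge f(x)-|f(x)|/2-2u.\tag{5}$$

For an upper bound, take any seed $y$. Then $f(y)\ge0$, and some seed $y'$ has $g_k(y)\ge g_k(y')+f(y)$ for all $k$. Hence $\min_k(g_k(x)-g_k(y))\le f(x)-f(y)$. Add the errors at $x$ and $y$, and maximize over $y$, to get
$$\pi(x)\le f(x)+|f(x)|/2+2u.\tag{6}$$

Let $\mathcal P=\{x\in\mathcal X:\pi(x)\le2u\}$. By (5) and (6),
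$$\mathcal V\subseteq\mathcal P\subseteq\mathcal V\cup\{0<f\le8u\}.$$
By (4) and Assumption 3, the set $\{0<f\le8u\}$ has at most $8v_{\rm c}dw\mu=b/4$ points. So $|\mathcal P|\le3b/4<m$.

If Crawl returns in Step 1, then all returned points have been expanded. Otherwise, one of the $m$ distinct points $z_i$ lies outside $\mathcal P$, so $\pi(z_{i^*})>2u$. Since $z_{i^*}$ had the least score among the unexpanded points, every point of $\mathcal V\cap\mathcal Y_{i^*}$ was expanded before step $i^*$. Its feasible neighbors therefore lie in $\mathcal Y_{i^*}$. $\square$

### C.4. Elimination

Let $\mathcal F=W(\mathcal Y)$. Call round $i$ of RankElim *coarse* if $2^i\ge9\mu$, and *fine* otherwise. Define
$$v_i=\frac{2^i}{9\mu},\qquad n_i=\frac b{8d|\mathcal F|\,2^i(i+1)^2},\qquad n_*=\frac b{72d|\mathcal F|\mu\ell^2}.$$

**Lemma 6.** *Suppose that RankElim's stream satisfies $\mathcal H(\mathcal F,1/8,n_*)$, and satisfies $\mathcal H(\mathcal F,v_i,n_i)$ for every coarse round $i$. Then RankElim returns a front of $\mathcal Y$.*

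*Proof.* The sample size in round $i$ is at least $b/(2(i+1)^2|\mathcal Z|)$. Write $j=2^i$, and consider the following statement about the start of round $i$:
$$\mathcal F\subseteq\mathcal Z\quad\text{and}\quad|\mathcal Z|\le4d|\mathcal F|j.\tag{7}$$
It holds in the first round, because $|\mathcal Y|<2j$. We show that a coarse round passes it on to the next round.

Assume (7) in a coarse round, so that the sample size $n$ is at least $n_i$. We claim that, for all $z\in\mathcal F$, $y\in\mathcal Z$, and $k$,
$$g_k(z)\le g_k(y)\ \Longrightarrow\ \mathrm{rk}_k(z)-\mathrm{rk}_k(y)<j.\tag{8}$$
Put $u=v_i\kappa$, $\Delta(x)=g_k(x)-g_k(z)$, and $\hat\Delta(x)=\bar G_{k,n}(x)-g_k(z)$. The envelope gives $|\hat\Delta-\Delta|\le u+|\Delta|/2$. In particular, $\hat\Delta(y)\ge-u$ and $\hat\Delta(z)\le u$.

If $y$ is ranked before $z$, then each $x$ ranked from $y$ to $z$ inclusive has $|\hat\Delta(x)|\le u$, and so $|\Delta(x)|\le4u$. By Assumption 3, there are at most $\mu(8v_i+1)\le j$ such points. This proves (8).

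For $z\in\mathcal F$ and any $y\in\mathcal Z$, some $k$ has $g_k(z)\le g_k(y)$. By (8), $z$ survives.

Now let $x$ be any survivor, and choose $z\in\mathcal F$ with $z\preceq x$. By (8), $\mathrm{rk}_k(z)-\mathrm{rk}_k(x)<j$ for every $k$. Since $x$ survives, $\mathrm{rk}_k(x)-\mathrm{rk}_k(z)<j$ for some $k$. So in some ranking, $x$ is within $j-1$ places of a point of $\mathcal F$. There are at most $d|\mathcal F|(2j-1)$ such points, which proves (7) for the next round.

It follows that (7) holds in the first fine round. All fine rounds therefore have $|\mathcal Z|\le36d|\mathcal F|\mu$. They also have $i+1\le\ell$, so their sample sizes are at least $n_*$. If $z\in\mathcal F$ and $\Delta=g_k(x)-g_k(z)\ne0$, then the errors at $x$ and $z$ total at most $\kappa/4+|\Delta|/2<|\Delta|$. Thus all fine rounds are faithful, and Lemma 2 applies. $\square$

### C.5. Completion of the Proof

We treat the local and global cases together.

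- In the local case, put $\bar w=w$, and say that an iteration *fails* if its output is not a local weakly efficient set.
- In the global case, consider only $b\ge N$, put $\bar w=|\mathcal E^{\rm w}|$, and say that an iteration *fails* if its output is not a front of $\mathcal X$.

If $b\ge N$, the seeds contain $\mathcal S$. By Lemma 1(c), the events of Lemma 6 then suffice for success. If $b<N$, Lemma 1(b) shows that these events suffice together with $|\mathcal V|\le b/2$ and the event of Lemma 5. By Lemma 1, the set $\mathcal F$ or $\mathcal F_0$ in each required envelope event has at most $\bar w$ points.

Put
$$\lambda=\frac b{10^4\,d\,\bar w\mu\ell^2r^2},$$
and suppose that $\lambda\ge1$. We claim that each required envelope event has
$$\psi\ge\lambda\max\{1,v^{1/4}\}.\tag{9}$$

- For Crawl, $v_{\rm c}\ge2\lambda r^2\ge1$, so $\psi=v_{\rm c}^2/(2r^2)\ge\lambda v_{\rm c}$.
- For the fine rounds, $v=1/8$ and $\psi=b/(9216\,d|\mathcal F|\mu\ell^2r^2)\ge\lambda$.
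- For a coarse round, $v_i\ge1$ and $i+1=\ell+\log_2v_i\le\ell(1+\tfrac38\log v_i)\le\ell v_i^{3/8}$. Hence
$$\psi=\frac{b\,v_i}{144\,d|\mathcal F|\mu(i+1)^2r^2}\ge\lambda v_i^{1/4}.$$

The streams are new, so Lemma 3 applies conditionally on $\mathcal Y_0$ for Crawl, and conditionally on $\mathcal Y$ for RankElim.

*Proof of Theorem 2 Parts (a) and (b).* For $v\ge1$, we have $e^{-\lambda v^{1/4}}\le e^{-\lambda}e^{1-v^{1/4}}$. The function $(1+v)e^{1-v^{1/4}}$ is bounded, and so is its sum over the doubling sequence $v_i\ge1$. By (9) and Lemmas 3(a) and 4, there is $C_1\ge1$, depending only on $d$, such that
$$\mathbb P\{\text{the iteration fails}\}\le\varepsilon(b)\mathbb I\{b<N\}+C_1\bar w\mu e^{-\lambda}.\tag{10}$$

For part (a), let $\nu_0$ be the first iteration with
$$b\ge\min\big\{2s,\ 2\sqrt{N(w+\log(4/\delta))}\big\}\quad\text{and}\quad\lambda\ge\log(4C_1\bar w\mu/\delta).$$
From $\nu_0$ on, $\varepsilon(b)$ and $C_1\bar w\mu e^{-\lambda}$ start at no more than $\delta/4$ and at least halve in each iteration. So, with probability at least $1-\delta$, no iteration $\nu\ge\nu_0$ fails. On that event, (2) gives $T_{\rm loc}\le C2^{\nu_0}$. This is the stated bound, since $\mu\ell^2r^2\le C\zeta$.

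The bound on the mean follows by integrating this quantile bound over $\delta\in(0,1)$, using
$$\min\{s,\sqrt{N(w+\log(1/\delta))}\}\le Q\sqrt{1+\log(1/\delta)}.$$

For part (b), replace the condition on $b$ by $b\ge N$ and argue in the same way.

*Proof of Theorem 2 Part (c).* Let $\nu_0$ be the first iteration with $b\ge\min\{2s,4\sqrt{Nw}\}$ and $\lambda\ge8$. Then $2^{\nu_0}\le C(Q+w\zeta)$.

For $\nu\ge\nu_0$, apply Lemma 3(b) with $K=4\nu+1$, so that $2^{-K}\le b^{-4}$. The sum of $1+v$ over the required events is at most $Cb$, and $w\mu\le b$. Together with Lemma 4, this shows that iteration $\nu$ fails with probability at most
$$p_\nu=\exp(-3\cdot4^{\nu-\nu_0})+C4^{-\nu}.$$
Almost surely, only finitely many iterations fail. If the last of them is $\nu$, then $T_{\rm loc}\le C\nu2^\nu$. Therefore
$$\mathbb E[T_{\rm loc}]\le C\nu_02^{\nu_0}+C\sum_{\nu\ge\nu_0}\nu2^\nu p_\nu\le C\nu_02^{\nu_0}.\qquad\square$$

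## D. Proof of Theorem 3

If a convergence time is at most $\tau$, then the set reported after $\lfloor\tau\rfloor$ calls is correct. It therefore suffices to give a distribution on $\mathfrak P$ under which that set is wrong with probability greater than $\delta$.

We construct two objectives. Any further objectives copy the first, including its noise. Unused lattice coordinates are zero. The constructions use only neighbors at distance one, so they apply for every $a\ge1$.

### D.1. The Cost of Noise

Let $w'=\lfloor w/2\rfloor$ and $\mathcal X=\{1,\dots,w'\}\times\{0,1\}$, with $x_0=(1,0)$. Draw independent uniform signs $\theta_i$, and put
$$g(i,j)=\kappa\big(4i+(-1)^j\theta_i,\ -4i+(-1)^j\theta_i\big).$$
A replication adds the same $N(0,\sigma^2)$ error to both objectives, independently across points and replications. These problems lie in $\mathfrak P$.

Within each pair one point strictly dominates the other, and points of different pairs are incomparable. By Definition 1(a), a local weakly efficient set contains only the better points of pairs. By Definition 1(c), if it meets one pair, it meets the adjacent pairs. So the only such set is $\mathcal E$, and this set determines all the signs.

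Let $Z_i$ be the number of replications taken from pair $i$, and let $\Lambda_i$ be the log-likelihood ratio for $\theta_i$. Each replication adds to $\Lambda_i$ the amount $2\theta_i/r^2$ plus an independent $N(0,4/r^2)$ variable. By orthogonality of martingale increments,
$$\mathbb E|\Lambda_i|\le\frac{2\,\mathbb EZ_i}{r^2}+\frac{2\sqrt{\mathbb EZ_i}}r\le\frac{3\,\mathbb EZ_i}{r^2}+1.$$
Since $\sum_iZ_i\le\tau$, Markov's inequality shows that, with probability at least $1/2$, the average of the $|\Lambda_i|$ is at most $6\tau/(w'r^2)+2$.

Given the observations, the signs are independent. Any guess of $\theta_i$ is wrong with conditional probability at least $1/(1+e^{|\Lambda_i|})\ge e^{-|\Lambda_i|}/2$. On the event above, Jensen's inequality shows that these probabilities sum to at least
$$y=\frac{w'}2\exp\Big\{-\frac{6\tau}{w'r^2}-2\Big\}.$$
The reported set is thus wrong with probability at least $(1-e^{-y})/2$.

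If $\tau\le(w'r^2/6)\log(w'/(45\delta))$, then $y>3\delta$, and this probability exceeds $\delta$. Also $w'/(45\delta)>2$ and $w\le3w'$, so $w/\delta\le(w'/(45\delta))^9$. The error probability therefore exceeds $\delta$ whenever
$$\tau\le wr^2\log(w/\delta)/162.\tag{11}$$

### D.2. An Unpredictable Path

Let $q'=\min\{q-1,2\}$, and let $L\ge1$ be an integer. Define a top scale $j^*$, amplitudes $A_0,\dots,A_{j^*}$, and a side length $n$ as follows.

- If $q'=2$, put $j^*=\lfloor\frac23\log_2L\rfloor$, $A_j=2^{3j/4}/7$, and $n=\lceil\sqrt L\rceil$.
- If $q'=1$, put $j^*=\lfloor\log_2L\rfloor$, $A_j=2^j/(j^*+1)$, and $n=2L$.

In both cases,
$$\sum_jA_j2^{-j}\le1,\qquad\sum_jA_j<n,\qquad(n+1)^{q'}\le9L.$$

Let $U_{j,0}=0$. For $l\ge1$, let the *knots* $U_{j,l}$ be independent and uniform on $[0,A_j]^{q'}$. Let $V_j(t)$ interpolate linearly between the values $V_j(l2^j)=U_{j,l}$. Taking floors coordinatewise, define
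$$P_t=\Big\lfloor\sum_jV_j(t)\Big\rfloor,\qquad t=0,\dots,L.$$
Then $P_0=0$, $P_t\in\{0,\dots,n-1\}^{q'}$, and $\|P_t-P_{t-1}\|_\infty\le1$.

For an integer $J\ge0$, call the knot $U_{j,l}$ *late* if $(l-1)2^j\ge J$. Late knots do not affect $P_0,\dots,P_J$.

**Lemma 7.** *There are numbers $\gamma(1),\dots,\gamma(L)$ such that, for all $0\le J<t\le L$ and $p\in\mathbb Z^{q'}$, conditionally on the knots that are not late,*
$$\mathbb P\{\|P_t-p\|_\infty\le1\}\le\gamma(t-J).$$
*Their sum $\Gamma$ is $O(1)$ if $q'=2$ and $O(\log^2(2L))$ if $q'=1$, with absolute constants.*

*Proof.* Put $\gamma(1)=1$. For $u=t-J\ge2$, let $j=\min\{j^*,\lfloor\log_2u\rfloor-1\}$.

The knot of scale $j$ nearest in time to $t$ has weight at least $1/2$ in $V_j(t)$. Its index $l$ satisfies $(l-1)2^j\ge t-\frac32\,2^j\ge J$, so it is late. Given all other knots, the coordinates of the sum defining $P_t$ are independent, with densities at most $2/A_j$. The event in question confines each coordinate to an interval of length three. So we may take $\gamma(u)=(6/A_j)^{q'}$. Then
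$$\Gamma\le1+\sum_{j<j^*}2^{j+1}(6/A_j)^{q'}+L(6/A_{j^*})^{q'}.$$
If $q'=2$, the summands are $O(2^{-j/2})$ and the last term is $O(1)$. If $q'=1$, each summand and the last term are at most $12(j^*+1)$. $\square$

### D.3. The Cost of Search

Put $L=\lfloor Q/(24w)\rfloor$. By Lemma 7, there is an absolute constant $L_0\ge1$ such that $L\ge2\Gamma$ whenever $L\ge L_0$. In this subsection we assume $L\ge L_0$. The oracle is noiseless.

*The feasible set.* Let $\mathcal B=\{0,\dots,n\}^{q'}$, let $o=(n,\dots,n)$, and let $t_i=(i-1)(L+1)$. Put
$$\mathcal X=\{0,\dots,t_{w+1}\}\times\mathcal B,\qquad x_0=(0,0).$$
Define the disjoint sets
$$\mathcal U_1=\big(\{t_1,t_{w+1}\}\times\mathcal B\big)\cup\big(\{0,\dots,t_{w+1}\}\times\{o\}\big),$$
$$\mathcal U_i=\{t_i\}\times(\mathcal B\setminus\{o\})\qquad(2\le i\le w).$$
Each $\mathcal U_i$ is connected by unit steps. Give its points the *heights* $0,1,2,\dots$ in breadth-first order from $(t_i,0)$.

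*The chains.* Take independent copies $P^1,\dots,P^w$ of the path in §D.2. For $t=1,\dots,L$, trail $i$ crosses the slice $\{t_i+t\}\times\mathcal B$ by a shortest lattice path from $P^i_{t-1}$ to $P^i_t$, chosen by a fixed rule. This path has at most three points and avoids $o$. All its points are within $\ell_\infty$-distance one of $P^i_t$. Give its $l$th point the height $-3(t-1)-l$.

Let $\mathcal C_i$ be the union of $\mathcal U_i$ and trail $i$. Call $(t_i+L,P^i_L)$ its *terminal*. Every other point of $\mathcal C_i$ is at distance one from a lower point of $\mathcal C_i$.

*The objectives.* Let $K=10|\mathcal X|$. Fix a bijection $\varphi:\mathcal X\to\{1,\dots,|\mathcal X|\}$ that increases with the first coordinate. Writing $h(x)$ for the height, define
$$g(x)=\begin{cases}2\kappa\,\big(h(x)+iK,\ h(x)-iK\big)&\text{if }x\in\mathcal C_i,\\[2pt] 2\kappa\,\big((w+1)K+\varphi(x)\big)\,(1,1)&\text{if }x\notin\bigcup_i\mathcal C_i.\end{cases}$$
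The heights lie in $[-3|\mathcal X|,|\mathcal X|]$. So each $\mathcal C_i$ is a chain, points of different chains are incomparable, and every chain point strictly dominates every point outside the chains. The values of each objective are separated by at least $2\kappa$.

It follows that $\mathcal S\subseteq\bigcup_i\mathcal C_i$ has width at most $w$. Further,
$$|\mathcal S|\le9L(w+1)+3wL+3wL\le24wL\le s,\qquad|\mathcal X|\le27wL^2\le N.$$
Thus the problem lies in $\mathfrak P$.

*The solution.* A point outside the chains is strictly dominated by the neighbor obtained by decreasing its first coordinate by one. A nonterminal chain point is strictly dominated by a neighbor in its chain. So a local weakly efficient set consists of terminals.

Terminal $i$ has a neighbor in $\mathcal U_{i+1}$, where $\mathcal U_{w+1}$ means $\mathcal U_1$. The only terminal that weakly dominates this neighbor is the terminal of the next chain. By Definition 1(c), the only local weakly efficient set is therefore the set of all $w$ terminals.

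*The resampling argument.* Let $\beta$ be the probability that the algorithm reports this set after $\lfloor\tau\rfloor$ calls. Independently, choose $(I,J)$ uniformly from $\{1,\dots,w\}\times\{0,\dots,L-1\}$. Form a second problem by redrawing the late knots of path $I$, and call the new path $\tilde P$. Run the algorithm on both problems with the same internal randomness.

Given $I$, $J$, the retained knots, and the internal randomness, the two problems are independent and identically distributed. By Jensen's inequality, both runs are correct with probability at least $\beta^2$.

If both runs are correct, then either $P^I_L=\tilde P_L$, or the runs receive different answers at some call. By Lemma 7, the first event has probability at most $L^{-1}\sum_J\gamma(L-J)=\Gamma/L$.

In the second event, consider the first call with different answers. Both runs query the same point there. That point has the form $(t_I+t,p)$, where $J<t\le L$ and $p$ is within $\ell_\infty$-distance one of $P^I_t$ or of $\tilde P_t$. By symmetry, the second event has at most twice the probability that the first run queries such a point near $\tilde P_t$.

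Condition on all knots of the first problem and on the internal randomness. This fixes the queries of the first run and leaves $(I,J)$ uniform. By Lemma 7, each query contributes probability at most
$$\frac1{wL}\sum_{J<t}\gamma(t-J)\le\frac{\Gamma}{wL}.$$
Therefore
$$\beta^2\le\frac\Gamma L+\frac{2\Gamma\tau}{wL}.$$
We have $L\ge2\Gamma$ and $wL\ge Q/48$. So $\beta^2\le0.9$, and the error probability exceeds $1/100\ge\delta$, whenever
$$\tau\le Q/(240\,\Gamma).\tag{12}$$

### D.4. Completion of the Proof

*Proof of Theorem 3 Part (a).* If $L<L_0$, then $Q'=O(w)$, and (11) suffices because $r\ge1$. If $L\ge L_0$, then Lemma 7 shows that the threshold in (12) is at least an absolute constant times $Q'$. Use the construction with the larger of the thresholds (11) and (12). That threshold is at least half their sum.

*Proof of Theorem 3 Part (b).* Let $\mathcal X=\{1,\dots,N\}$ and $x_0=1$, with no noise. Put $g(x)=2\kappa(x,x)$, except that $g(x^*)=(0,0)$ at one point $x^*$ drawn uniformly from $\{2,\dots,N\}$. These problems lie in $\mathfrak P$, and the only front of $\mathcal X$ is $\{x^*\}$.

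Until $x^*$ is queried, the answers do not depend on it. The report is therefore correct with probability at most $(\tau+1)/(N-1)$. This is less than $0.99$ if $N\ge4$ and $\tau\le N/4$. Combine this threshold with (11) as in part (a). If $N<4$, then (11) alone suffices. $\square$
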